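# Sparse Suboptimal Solutions in Regularized Learning by a Counting Argument

Claude

*Autonomous unpublished manuscript*

The estimates of Gnecco and Sanguineti for sparse suboptimal solutions to Tikhonov-regularized learning are given a short proof, with the same hypotheses and constants. The approximation theorem of Makovoz, on which they were based, is replaced by a direct argument that combines the Pythagorean theorem with the pigeonhole principle. No sampling lemma, recursive inequality, or volume estimate is used. As by-products, a better rate for Ivanov regularization and an algorithm attaining the Tikhonov bound are obtained.

## 1 Introduction

For a positive-semidefinite kernel $K$ on a nonempty set $X$, let $\mathcal H_K$ be the associated real reproducing kernel Hilbert space. We write $K_x=K(x,\cdot)$, so that $f(x)=\langle f,K_x\rangle_K$. Given a sample $z=\{(x_i,y_i)\}_{i=1}^m$ from $X\times\mathbb R$ and $\gamma>0$, Tikhonov regularization asks for the minimizer over $\mathcal H_K$ of

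$$\Phi_\gamma(f)=\mathcal E_z(f)+\gamma\|f\|_K^2,\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

In general, this minimizer involves every element of $G_{\mathbf x}=\{K_{x_1},\dots,K_{x_m}\}$. One would like to know how much is lost by restricting the search to $\operatorname{span}_nG_{\mathbf x}$, the set of linear combinations of at most $n$ of them.

Kůrková and Sanguineti (2005) bounded the loss by a quantity of order $n^{-1/2}$, and Zhang (2002) by one of order $n^{-1}$. The main result of Gnecco and Sanguineti (2010, theorem 2) multiplies the rate $n^{-1}$ by a factor that is small when $G_{\mathbf x}$ consists of a few tight clusters. The difficult part of its proof is an $n$-term approximation bound. They extract it from the probabilistic proof of Makovoz's (1996) refinement of the Maurey-Jones-Barron lemma (Pisier, 1981; Jones, 1992; Barron, 1993).

We prove that bound directly. After a rescaling, the residuals of orthogonal matching pursuit move by orthogonal steps. A step is long whenever the algorithm returns to a cluster it has already visited, and with $k$ clusters, all but at most $k$ steps are returns. The algorithm and the completion of the square in section 3 are classical. Our contribution is the proof of proposition 1, whose antecedents are discussed in remark 1.

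Sections 2 and 3 contain the whole proof and rely on no cited result. Sections 4 and 5 give the two by-products. The appendix deals with three misprints in the statement being reproved.

## 2 Sparse Approximation from a Clustered Set

Let $G$ be a nonempty finite subset of a real inner product space. For $k\ge1$, we denote by $\xi_k(G)$ the least $\xi\ge 0$ such that $G$ can be covered by at most $k$ sets of diameter at most $\xi$. These sets are called clusters. The $G$-variation of $f\in\operatorname{span}G$ (Kůrková, 1997) is

$$\|f\|_G=\min\Big\{\sum_{g\in G}|c_g| : f=\sum_{g\in G}c_g\,g\Big\}.$$

As $G$ is finite, this is the Minkowski functional of the closed convex hull of $G\cup-G$.

Orthogonal matching pursuit (Pati, Rezaiifar, & Krishnaprasad, 1993) starts from $e_0=f$. At step $j$, it picks $g_j\in G$ maximizing $|\langle e_{j-1},g\rangle|$ and takes as $e_j$ the component of $f$ orthogonal to $g_1,\dots,g_j$. Thus $f-e_n\in\operatorname{span}_nG$.

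**Proposition 1 (counting the returns).** For every $f\in\operatorname{span}G$ and all integers $1\le k<n$,

$$\|e_n\|^2\le\frac{\xi_k(G)^2\,\|f\|_G^2}{n-k}.\tag{2.1}$$

**Proof.** Write $A=\|f\|_G$ and $\xi=\xi_k(G)$. We may assume $e_n\neq0$, so that $A>0$ and $e_0,\dots,e_n$ are nonzero. Set

$$u_j=A\,e_j/\|e_j\|^2 .$$

This vector lies in $\operatorname{span}\{f,g_1,\dots,g_j\}$, is orthogonal to $g_1,\dots,g_j$, and satisfies $\langle u_j,f\rangle=A$. So the step $u_j-u_{j-1}$ is orthogonal to $f,g_1,\dots,g_{j-1}$, and hence to $u_{j-1}$. By the Pythagorean theorem, $\sum_{j=1}^n\|u_j-u_{j-1}\|^2\le\|u_n\|^2$.

By the definition of $A$ and the choice of $g_j$, we have $A=\langle u_{j-1},f\rangle\le A\,|\langle u_{j-1},g_j\rangle|$. For at least $n-k$ indices $j\le n$, the element $g_j$ shares a cluster with some $g_i$, $i<j$. For each such index,

$$1\le|\langle u_{j-1},g_j\rangle|=|\langle u_j-u_{j-1},\,g_j-g_i\rangle|\le\xi\,\|u_j-u_{j-1}\|.\tag{2.2}$$

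Squaring and adding gives $n-k\le\xi^2\|u_n\|^2=\xi^2A^2/\|e_n\|^2$. $\square$

**Remark 1.** We know of three earlier routes to bounds of this kind.

- *Stratified sampling* (Makovoz, 1996; Klusowski & Barron, 2018). One separates the signs of the coefficients, builds a probability measure on each cluster, allots a rounded number of samples to each, and adds the variances. None of these steps occurs above. Sampling also controls the $l_1$-norm of the coefficients of the approximant. Our argument does not, and theorem 1 makes no such claim.

- *Reduction to the Maurey-Jones-Barron lemma.* One subtracts from each element of $G$ a representative of its cluster and applies the lemma to the differences. This is the lowest-order case of the method of Siegel and Xu (2024); see also Ball and Pajor (1990). It yields an approximant obeying the same bound and is the shortest earlier route known to us. It requires an auxiliary dictionary, a splitting of $f$, and a separate proof of the lemma, by sampling or by a recursion. The proof above has no reduction and no inner lemma. Indeed, deleting $g_i$ from equation 2.2 turns it into a proof of the Maurey-Jones-Barron rate $\|e_n\|^2\le A^2\max_{g\in G}\|g\|^2/n$ itself.

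- *Entropy analysis of greedy algorithms.* The rate $n^{-1/2}$ for orthogonal matching pursuit is due to DeVore and Temlyakov (1996). The idea that a step gains more when $g_j$ is near the span of its predecessors comes from Siegel and Xu (2022). Their analysis was simplified by Li and Siegel (2024) and applied to kernels by Santin, Wenzel, and Haasdonk (2024) and Karvonen and Santin (2026). This is the work closest to ours. Li and Siegel derive a quadratic recursion for $\|e_j\|^2$, solve it by an auxiliary lemma, and compare the volumes of a cross-polytope and a union of balls. Their bounds involve the entropy of the convex hull of $G\cup -G$ and can be sharper for smooth kernels. Here the rescaling removes the recursion, and counting replaces the volumes.

The rescaling is a geometric form of the familiar device of taking reciprocals in a quadratic recursion. Tracking the shortest vector that satisfies a growing list of linear constraints, as $u_j$ does, is an idea borrowed from mistake bounds for online maximum-margin learning (Li & Long, 2002).

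## 3 Accuracy of Sparse Solutions for Tikhonov Regularization

From now on, $s_K=\sup_{x\in X}\sqrt{K(x,x)}$ is assumed to be finite. Let $f_\gamma$ be the minimizer of $\Phi_\gamma$. Its existence, its uniqueness, and its membership in $\operatorname{span}G_{\mathbf x}$ are classical (Wahba, 1990) and are recovered in the proof below. The modulus of continuity of $\Phi_\gamma$ at $f_\gamma$ is

$$\alpha(t)=\sup\{|\Phi_\gamma(f)-\Phi_\gamma(f_\gamma)| : \|f-f_\gamma\|_K\le t\}.$$

We also put

$$d_n=\inf_{f\in\operatorname{span}_nG_{\mathbf x}}\|f-f_\gamma\|_K,\qquad \Delta_n=2\big(\xi_{\lfloor n/2\rfloor}(G_{\mathbf x})\,\|f_\gamma\|_{G_{\mathbf x}}\big)^2,$$

with $\Delta_1=+\infty$, as there is no cover by zero sets. The infimum $d_n$ is attained, because $\operatorname{span}_nG_{\mathbf x}$ is a finite union of finite-dimensional subspaces.

**Theorem 1 (Gnecco & Sanguineti, 2010, theorem 2).** For each sample $z$ of size $m$, each $\gamma>0$, and each integer $1\le n<m$:

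i. One has $\alpha(t)\le(s_K^2+\gamma)t^2$, $\ d_n\le\sqrt{\Delta_n/n}$, and

$$\inf_{f\in\operatorname{span}_nG_{\mathbf x}}\Phi_\gamma(f)-\Phi_\gamma(f_\gamma)\le\alpha(d_n)\le(s_K^2+\gamma)\frac{\Delta_n}{n}.\tag{3.1}$$

ii. If $f_n\in\operatorname{span}_nG_{\mathbf x}$ minimizes $\Phi_\gamma$ over this set to within $\varepsilon_n>0$, then

$$\|f_n-f_\gamma\|_K^2\le\frac1\gamma\Big((s_K^2+\gamma)\frac{\Delta_n}{n}+\varepsilon_n\Big).\tag{3.2}$$

**Proof.** Consider the inner product $[g,h]=\frac1m\sum_i g(x_i)h(x_i)+\gamma\langle g,h\rangle_K$. Since $|h(x)|\le s_K\|h\|_K$,

$$\gamma\|h\|_K^2\le[h,h]\le(s_K^2+\gamma)\|h\|_K^2.\tag{3.3}$$

The matrix $K[\mathbf x]=(K(x_i,x_j))_{i,j}$ is positive semidefinite, so $(K[\mathbf x]+\gamma mI)c=y$ has a solution $c$. Define $f_\gamma=\sum_ic_iK_{x_i}$. For every $h\in\mathcal H_K$,

$$[f_\gamma,h]=\frac1m\sum_i\big(f_\gamma(x_i)+\gamma mc_i\big)h(x_i)=\frac1m\sum_iy_ih(x_i).\tag{3.4}$$

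Hence $\Phi_\gamma(f)=[f,f]-2[f_\gamma,f]+\Phi_\gamma(0)$, and completing the square gives

$$\Phi_\gamma(f)-\Phi_\gamma(f_\gamma)=[f-f_\gamma,\,f-f_\gamma].\tag{3.5}$$

In particular, $f_\gamma$ is the unique minimizer.

(i) Equations 3.3 and 3.5 give the bound on $\alpha$. For $n\ge2$, proposition 1 with $k=\lfloor n/2\rfloor$ gives $d_n^2\le\Delta_n/n$, since $n-k\ge n/2$. For $n=1$ this bound is trivial. Evaluating $\Phi_\gamma$ at a point of $\operatorname{span}_nG_{\mathbf x}$ nearest to $f_\gamma$ yields equation 3.1.

(ii) By equations 3.3 and 3.5, $\gamma\|f_n-f_\gamma\|_K^2\le\Phi_\gamma(f_n)-\Phi_\gamma(f_\gamma)$. By item i, the right-hand side is at most $(s_K^2+\gamma)\Delta_n/n+\varepsilon_n$. $\square$

## 4 Accuracy of Sparse Solutions for Ivanov Regularization

Ivanov regularization minimizes $\mathcal E_z$ over $B_r=\{f:\|f\|_K\le r\}$. Assume $0<r\le\|f^\dagger\|_K$, where $f^\dagger$ is the minimizer of $\mathcal E_z$ of least norm. We first recall the standard reduction to section 3.

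Let $v_l$ be orthonormal eigenvectors of $K[\mathbf x]$ with eigenvalues $\lambda_l$. The functions $\varphi_l=\sum_iv_{l,i}K_{x_i}$ satisfy $\|\varphi_l\|_K^2=\lambda_l$, so

$$f_\gamma=\sum_{\lambda_l>0}\frac{y^Tv_l}{\lambda_l+\gamma m}\,\varphi_l .$$

Thus $f_\gamma$ tends to $0$ as $\gamma\to+\infty$ and extends continuously to $\gamma=0$, where equations 3.3 to 3.5 remain valid. By equation 3.5, $f_0$ minimizes $\mathcal E_z$, and any other minimizer differs from it by a function vanishing at all the $x_i$. Such a function is orthogonal to $f_0$, so $f_0=f^\dagger$.

We can therefore fix $\gamma\ge0$ with $\|f_\gamma\|_K=r$. Equation 3.5 becomes

$$\mathcal E_z(f)-\mathcal E_z(f_\gamma)=[f-f_\gamma,\,f-f_\gamma]+\gamma\big(r^2-\|f\|_K^2\big),\tag{4.1}$$

which shows that $f_\gamma$ solves the Ivanov problem.

**Proposition 2.** For this value of $\gamma$ and $2\le n<m$,

$$\inf_{f\in B_r\cap\operatorname{span}_nG_{\mathbf x}}\mathcal E_z(f)-\mathcal E_z(f_\gamma)\le(s_K^2+2\gamma)\,d_n^2\le(s_K^2+2\gamma)\frac{\Delta_n}{n}.$$

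**Proof.** A point $p\in\operatorname{span}_nG_{\mathbf x}$ nearest to $f_\gamma$ is the orthogonal projection of $f_\gamma$ on a subspace. So $r^2-\|p\|_K^2=d_n^2$, and $p\in B_r$. Take $f=p$ in equation 4.1, and apply equation 3.3 and proposition 1. $\square$

**Remark 2.** The corresponding bound in Gnecco and Sanguineti (2010, theorem 3(i)) is $a_1d_n+s_K^2d_n^2$, with $a_1=2s_K(rs_K+\max_i|y_i|)$. Proposition 2 has no term linear in $d_n$ and is never worse. Indeed, equation 3.4 gives $\gamma f_\gamma=\frac1m\sum_i(y_i-f_\gamma(x_i))K_{x_i}$, whence $2\gamma d_n\le2\gamma r\le a_1$.

## 5 On an Algorithm Attaining the Estimate

Gnecco and Sanguineti (2010, remark 2) point out that their estimate is nonconstructive. Proposition 1 shows that it is attained by a regularized form of kernel matching pursuit (Vincent & Bengio, 2002), which needs to know neither $f_\gamma$ nor the clusters.

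Let $\gamma>0$ and $\hat f_0=0$. At step $j$, choose $x\in\{x_1,\dots,x_m\}$ maximizing

$$\Big|\frac1m\sum_i\big(y_i-\hat f_{j-1}(x_i)\big)K(x_i,x)-\gamma\hat f_{j-1}(x)\Big|,\tag{5.1}$$

and let $\hat f_j$ minimize $\Phi_\gamma$ over the span of the functions $K_x$ chosen so far.

**Proposition 3.** For every $n\ge2$, one has $\Phi_\gamma(\hat f_n)-\Phi_\gamma(f_\gamma)\le(s_K^2+\gamma)\Delta_n/n$.

**Proof.** By equation 3.4, the quantity 5.1 equals $|[f_\gamma-\hat f_{j-1},K_x]|$. By equation 3.5, $\hat f_j$ is the projection of $f_\gamma$ on the chosen span with respect to $[\cdot,\cdot]$. So the procedure is orthogonal matching pursuit for $f_\gamma$ in this inner product. The change of inner product leaves the variation unchanged and, by equation 3.3, multiplies squared diameters by at most $s_K^2+\gamma$. Proposition 1 with $k=\lfloor n/2\rfloor$ and equation 3.5 conclude the proof. $\square$

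## Appendix: The Form of the Statement

In the text of Gnecco and Sanguineti (2010) available to us, the statement of theorem 2 has three evident misprints. Theorem 1 follows their equation 4.3 and the last display of their proof. No strength is lost, since each literal reading is false. To see this, take $X=\{1,2,3\}$ and $K(u,v)=\delta_{uv}$, sample each point twice, and let $n=2$ and $\gamma=1$.

- The index in $\Delta_n$ appears as $\lfloor m/2\rfloor$. For $y=(1,\dots,1)$, one has $\xi_3(G_{\mathbf x})=0$ but $d_2>0$.
- The bound on $d_n$ appears without the square root. If the same $y$ is multiplied by $t\to0^+$, then $d_2$ is proportional to $t$, whereas $\Delta_2$ is proportional to $t^2$.
- In item ii, $\varepsilon_n$ appears divided by $n$. For $y=0$, $f_n=K_1$, and $\varepsilon_n=\Phi_\gamma(K_1)=4/3$, this would give $1\le2/3$.

## References

Ball, K., & Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach spaces* (pp. 25–32). Cambridge University Press.

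Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory, 39*, 930–945.

DeVore, R. A., & Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics, 5*, 173–187.

Gnecco, G., & Sanguineti, M. (2010). Regularization techniques and suboptimal solutions to optimization problems in learning from data. *Neural Computation, 22*, 793–829.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics, 20*, 608–613.

Karvonen, T., & Santin, G. (2026). *Greedy kernel quadrature: Entropy-based rates and optimal convergence of sequential Bayesian quadrature.* arXiv:2612.30488.

Klusowski, J. M., & Barron, A. R. (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Transactions on Information Theory, 64*, 7649–7656.

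Kůrková, V. (1997). Dimension-independent rates of approximation by neural networks. In *Computer-intensive methods in control and signal processing* (pp. 261–270). Birkhäuser.

Kůrková, V., & Sanguineti, M. (2005). Learning with generalization capability by kernel methods of bounded complexity. *Journal of Complexity, 21*, 350–367.

Li, Y., & Long, P. M. (2002). The relaxed online maximum margin algorithm. *Machine Learning, 46*, 361–387.

Li, Y., & Siegel, J. W. (2024). Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences, 34*, 779–802.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory, 85*, 98–109.

Pati, Y. C., Rezaiifar, R., & Krishnaprasad, P. S. (1993). Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition. In *Proceedings of the 27th Asilomar Conference on Signals, Systems and Computers* (pp. 40–44).

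Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'analyse fonctionnelle 1980–1981* (exposé 5). École Polytechnique.

Santin, G., Wenzel, T., & Haasdonk, B. (2024). On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. *SIAM Journal on Numerical Analysis, 62*, 2249–2275.

Siegel, J. W., & Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory, 68*, 3354–3361.

Siegel, J. W., & Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics, 24*, 481–537.

Vincent, P., & Bengio, Y. (2002). Kernel matching pursuit. *Machine Learning, 48*, 165–187.

Wahba, G. (1990). *Spline models for observational data.* SIAM.

Zhang, T. (2002). Approximation bounds for some sparse kernel regression algorithms. *Neural Computation, 14*, 3013–3042.
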